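# Decisions to zeros: Softmax spectra and the growth rate of random fewnomial systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ independent Gaussian polynomials in $n$ variables that share $t$ monomials and a common system of variances. Bürgisser, Ergür and Tonelli-Cueto proved that the expected number of positive zeros is $O(t^n)$. We show that for every fixed $n$ the optimal exponent is $\lceil n/2\rceil$. The largest expectation has order exactly $t^{(n+1)/2}$ when $n$ is odd, and exactly $t\log t$ when $n=2$. For every even $n$, its order lies between $t^{n/2}\log t$ and $(t\log t)^{n/2}$. For unit variances, we prove that the optimal exponent is $n/2$. The square-root bound conjectured by Bürgisser nevertheless fails in every even dimension, even when the Newton polytope is a simplex. The proofs treat the monomials as the classes of a softmax classifier. We bound the total volume expansion at its probability endpoint by a weighted count of junctions, and we count these junctions at the logit endpoint.

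## 1. Introduction

The number of positive solutions of a polynomial system is bounded in terms of the numbers of variables and monomials, whatever the degrees (Khovanskii, 1991). With $t$ monomials in $n$ variables, order $t^n$ solutions are easy to arrange: use one univariate equation for each variable. That construction requires carefully chosen coefficients. Here we ask how many solutions remain when the coefficients are random and only the exponents and variances can be chosen.

Our approach comes from the study of classifiers. Panahi, Nazerian and Pezeshki (2026) compare the finite-time Lyapunov spectrum of a classifier with its decision geometry. They reduce the spectrum at the probability endpoint to the softmax covariance $G(p)=\operatorname{diag}(p)-pp^\top$, ask whether expansion localizes where classes tie, and then move the endpoint back to the logits, which are affine for cross-entropy training in their Gaussian model. We apply this scheme to the product of all singular values. In logarithmic coordinates, monomials become affine logits, and the density of zeros becomes the volume expansion of the resulting classifier.

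Earlier work has established polynomial bounds for random fewnomials. Bürgisser, Ergür and Tonelli-Cueto (2019) obtained $2^{1-n}\binom tn$ for a common support and arbitrary common variances. Bürgisser (2023) and Ergür, Telek and Tonelli-Cueto (2023) treated different supports, without lowering the exponent for a common support. For one variable and unit variances, Jindal, Pandey, Shukla and Zisopoulos (2020) proved that the extremal order is $\sqrt t$. Bürgisser (2023) conjectured a multivariate square-root law, which for a common support is a bound of order $t^{n/2}$. For $n\ge2$, we know of no earlier bound that holds for all supports and has exponent below $n$.

Several other lines of work supply our tools.

- The zero density is due to Edelman and Kostlan (1995); see Malajovich and Rojas (2004) for sparse systems. Expanding it in minors is also the starting point of Bürgisser et al. (2019).
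- We rescale by exponential random variables, as in the Gumbel-max identity and in norm embeddings (Woodruff and Zhang, 2013).
- Our counts use the sampling method of Clarkson and Shor (1989), the shallow cuttings of Matoušek (1992), and the hard Lefschetz theorem for polytopes (Stanley, 1980).
- The odd-dimensional example is a random version of the standard polyhedral construction; see Bihan, Santos and Spaenlehauer (2018) for its use with cyclic polytopes.

At the probability endpoint, we prove that volume expansion is controlled by junctions of $n+1$ shifted logits, weighted by the ranks of the participating classes. At the logit endpoint, we bound the number of junctions with prescribed ranks. Together with explicit examples, this gives the following orders for the largest expected number of positive zeros.

| Variances | $n$ odd | $n$ even |
|---|---|---|
| Arbitrary | $t^{(n+1)/2}$ | between $t^{n/2}\log t$ and $(t\log t)^{n/2}$ |
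| Unit | between $t^{n/2}$ and $t^{n/2}(\log t)^{2n+1}$ | between $t^{n/2}\log t$ and $(t\log t)^{n/2}$ |

Section 2 sets up the model. Sections 3 and 4 treat the probability and logit endpoints, Section 5 states the growth theorems, and Section 6 concludes. The appendices contain the proofs.

## 2. Mathematical framework

Fix $n\ge1$ and put $d=n+1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $n$.

**Random fewnomial systems.** We use the model of Bürgisser et al. (2019), allowing real exponents.

**Assumption 2.1 (Common support and variances).** Let $a_1,\dots,a_t\in\mathbb R^n$ be distinct, and let $w_1,\dots,w_t>0$. The system is
$$
\sum_{i=1}^t \xi_{\nu i}\sqrt{w_i}\,X^{a_i}=0,\qquad \nu=1,\dots,n,
$$
where $X\in(0,\infty)^n$ and the $\xi_{\nu i}$ are independent standard Gaussians.

Let $\mathcal E_n(t)$ be the supremum of the expected number of nondegenerate zeros over all such systems with at most $t$ monomials. Let $\mathcal E_n^{1}(t)$ be the same supremum with all $w_i=1$.

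**A fewnomial system as a classifier.** Substitute $X_\nu=e^{x_\nu/2}$ and define
$$
\ell_i(x)=a_i^\top x+\log w_i,\qquad Z(x)=\sum_i e^{\ell_i(x)},\qquad p_i(x)=\frac{e^{\ell_i(x)}}{Z(x)}.
$$
If $V$ has rows $a_i^\top$, then $Dp=G(p)V$. Put
$$
\Sigma(x)=V^\top G(p(x))V=\nabla^2\log Z(x),\qquad
J=\int_{\mathbb R^n}\sqrt{\det\Sigma(x)}\,dx.
$$
The integrand is the product of the singular values of the Jacobian of $x\mapsto2\sqrt{p(x)}$. Thus $J$ is the total volume expansion at the probability endpoint, measured in the Fisher metric.

Let $b_i=(a_i,1)\in\mathbb R^d$. For a set $S$ of $d$ indices, write $D_S=|\det(b_i)_{i\in S}|$. We abbreviate $\prod_{i\in S}p_i$ to $p_S$, and likewise for other families of weights.

**Lemma 2.2 (Zeros and volume expansion).** *The expected number of nondegenerate zeros is $2^{-n}\pi^{-d/2}\Gamma(d/2)\,J$. Moreover,*
$$
\det\Sigma=\det\Big(\sum_i p_ib_ib_i^\top\Big)=\sum_{|S|=d}p_SD_S^2. \tag{2.1}
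$$

### 2.1 Ranks and shifted junctions

The following notions apply to any $N\ge d$ distinct affine logits, whose slopes may repeat. Call $x$ *tie-free* if the values $\ell_i(x)$ are distinct. Almost every point is tie-free. At such a point, the *rank* of class $i$ is
$$
k_i(x)=\#\{j:\ell_j(x)\ge\ell_i(x)\}.
$$

**Definition 2.3 (Shifted junction).** Let $x$ be tie-free and $D_S>0$. List $S$ as $(i_1,\dots,i_d)$ with $k_{i_1}>\dots>k_{i_d}$.

- The *shift* of $(x,S)$ is $z=(z_2,\dots,z_d)\in\mathbb R^n$, where $z_c=\ell_{i_c}(x)-\ell_{i_1}(x)$. We set $z_1=0$.
- Its *type* is the vector $K=(K_1,\dots,K_d)$ of powers of two with $K_c\le k_{i_c}<2K_c$.

Let $\mathcal N(z,K)$ be the number of pairs $(x,S)$ with shift $z$ and type $K$.

At such a pair, the $d$ shifted logits $\ell_{i_c}-z_c$ meet. Sums over $K$ always range over powers of two with $N\ge K_1\ge\dots\ge K_d\ge1$.

For each ordering of $S$, the map $x\mapsto z$ is an affine bijection with Jacobian $D_S$. Hence every measurable $\omega\ge0$ satisfies
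$$
\int\sum_S D_S\,\omega\big(z(x,S),K(x,S)\big)\,dx
=\sum_K\int\omega(z,K)\,\mathcal N(z,K)\,dz. \tag{2.2}
$$

## 3. Input-to-probability volume expansion

### 3.1 Reduction to one simplex

Taking square roots term by term in (2.1) is wasteful when many classes have almost the same slope. We first replace the sum by a maximum. At a tie-free point, define
$$
q_i=\frac{e^{\ell_i}}{\max_j k_je^{\ell_j}},\qquad
\Xi(x)=\max_{|S|=d}D_S\sqrt{q_S}.
$$
The normalization ensures that $q_i\le1/k_i$.

**Proposition 3.1 (One-simplex reduction).** *Let $\tau_{i,c}$, for $1\le i\le t$ and $1\le c\le d$, be independent exponential variables of mean one. Let $\widetilde\Xi$ be the function $\Xi$ of the $dt$ logits $\ell_i-\log\tau_{i,c}$. Then, for every $x$,*
$$
\sqrt{\det\Sigma(x)}\le4(15d)^{d/2}\,\mathbb E\,\widetilde\Xi(x).
$$

### 3.2 Localization at shifted junctions

**Proposition 3.2 (Rank-weighted localization).** *Any $N\ge d$ distinct affine logits satisfy*
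$$
\int\Xi(x)\,dx\lesssim
\sum_K K_1^{-3/2}\prod_{c=3}^dK_c^{-1/2}\ \sup_z\mathcal N(z,K).
$$

Junctions of type $K=(K_1,\dots,K_d)$ with $K_1$ large need not lie on an active decision boundary. Each of them has small weight, but they can be numerous. The proof exchanges one vertex of the maximizing simplex for a class whose rank is comparable to the largest rank in that simplex. Averaging over this exchange produces the factor $K_1^{-3/2}$.

Both propositions are proved in Appendix B.

## 4. Moving backward: junctions at the logit endpoint

At the logit endpoint, the counting problem concerns hyperplanes in $\mathbb R^d$. Different ranks lead to random samples of different sizes, so we need an upper bound theorem that records those sizes separately. Put
$$
I=\{d-1,d-3,d-5,\dots\}\cap\{1,\dots,d\}.
$$
This set has $\lceil n/2\rceil$ elements.

**Lemma 4.1 (Facets with nested vertex constraints).** *Let $U_1\subseteq\dots\subseteq U_d$ be sets of vertices of a simplicial $d$-polytope. The number of facets that can be listed as $(v_1,\dots,v_d)$ with $v_c\in U_c$ is $\lesssim\prod_{c\in I}|U_c|$.*

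**Proposition 4.2 (Junction count).** *Any $N\ge d$ distinct affine logits satisfy*
$$
\mathcal N(z,K)\lesssim\prod_{c=1}^dK_c\ \prod_{c\in I}\frac N{K_c}. \tag{4.1}
$$
*If $n$ is odd and the logits have no constant terms, then*
$$
\mathcal N(z,K)\lesssim\prod_{c=1}^dK_c\ \prod_{c\in I\setminus\{1\}}\frac N{K_c}. \tag{4.2}
$$

Unit variances correspond to logits without constant terms. The factor saved in (4.2) accounts for their smaller exponent in odd dimensions. The proofs are in Appendix C.

## 5. Growth of the expected number of zeros

### 5.1 Arbitrary variances

**Theorem 5.1 (Optimal growth exponent).** *Let $t$ be sufficiently large in terms of $n$. If $n$ is odd, then*
$$
\mathcal E_n(t)\asymp t^{(n+1)/2}.
$$
*If $n$ is even, then*
$$
t^{n/2}\log t\lesssim\mathcal E_n(t)\lesssim(t\log t)^{n/2}.
$$
*In particular, $\mathcal E_2(t)\asymp t\log t$, and $\mathcal E_n(t)=t^{\lceil n/2\rceil+o(1)}$ for every $n$.*

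### 5.2 Unit variances

**Theorem 5.2 (The square-root law and its failure).** *Let $t$ be sufficiently large in terms of $n$. If $n$ is odd, then*
$$
t^{n/2}\lesssim\mathcal E_n^1(t)\lesssim t^{n/2}(\log t)^{2n+1}.
$$
*If $n$ is even, then*
$$
t^{n/2}\log t\lesssim\mathcal E_n^1(t)\lesssim(t\log t)^{n/2}.
$$
*Both lower bounds are attained by supports in $\mathbb Z_{\ge0}^n$ whose convex hull is a simplex.*

The conjectured exponent is therefore correct for a common support. However, no bound $\kappa t^{n/2}$ holds in even dimensions, even if $\kappa$ may depend on the number of vertices of the Newton polytope.

### 5.3 Extremal examples

In each example, $t$ is fixed first and $L$ is then a sufficiently large integer.

**Example 5.3 (Active junctions).** For odd $n$, take $a_i=(i,i^2,\dots,i^n)$ and $w_i=\exp(-Li^{n+1})$, for $1\le i\le t$. The classifier has order $t^{(n+1)/2}$ points at which $n+1$ decision regions meet. Each contributes $2^{-n}$ expected zeros in the limit.

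**Example 5.4 (Junctions at every rank scale).** Let $n=2m$ and $s=\lfloor(t-n-1)/m\rfloor$. Use unit variances and the exponents
$$
0,\qquad L^{s+1}e_\nu\ \ (1\le\nu\le n),\qquad
L^le_{2g-1}+L^{s+1-l}e_{2g}\ \ (1\le g\le m,\ 1\le l\le s).
$$
For $L\ge2$, their convex hull is the simplex spanned by the first $n+1$ points. Order $\log t$ dyadic rank scales each contribute order $t^m$ expected zeros.

**Example 5.5 (Coordinate chains).** Let $s=\lfloor(t-1)/n\rfloor$. Use unit variances and the exponents $0$ and $L^le_\nu$, for $1\le l\le s$ and $1\le\nu\le n$. The convex hull is again a simplex. For $n=1$, this is a rapidly growing support of the kind used by Jindal et al. (2020).

Appendix D verifies the examples and proves both theorems.

## 6. Conclusions

For a common support and fixed dimension, Theorems 5.1 and 5.2 determine the growth exponent of the largest expected number of positive zeros. It is $\lceil n/2\rceil$ for arbitrary variances and $n/2$ for unit variances. In odd dimensions with arbitrary variances, active junctions already attain the extremal order. In even dimensions, classes that are far from first in rank contribute an unbounded extra factor.

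We have not determined the power of the logarithm for even $n\ge4$. Nor have we decided whether a logarithm is needed for unit variances and odd $n\ge3$. The constants are not optimized in $n$, and systems whose equations have different supports or different variances are not covered.

## Appendix A. Proof of the zero-density formula

*Proof of Lemma 2.2.* The matrix $\Sigma$ is the covariance of the $a_i$ under $p$. The first equality in (2.1) follows by taking a Schur complement, and the second is the Cauchy–Binet formula.

If the $a_i$ do not affinely span $\mathbb R^n$, then $J=0$. The zero set in the $x$-coordinates is then invariant under translation along a line, so no zero is nondegenerate. From now on, we assume that the $a_i$ affinely span.

The system says that $\gamma(x)=\sqrt{p(x)}$ is orthogonal to $n$ independent standard Gaussian vectors. Since $G(p)\operatorname{diag}(p)^{-1}G(p)=G(p)$, we have $D\gamma^\top D\gamma=\Sigma/4$. For a smooth immersion $\gamma$ of $\mathbb R^n$ into a unit sphere, the expected number of such points is
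$$
\pi^{-d/2}\Gamma(d/2)\int\sqrt{\det(D\gamma^\top D\gamma)}\,dx
$$
(Edelman and Kostlan, 1995, Theorem 7.1). Almost surely, all of them are nondegenerate by Sard's theorem. ∎

## Appendix B. Proofs for the probability endpoint

*Proof of Proposition 3.1.* Fix $x$. Put $M=\sum_ip_ib_ib_i^\top$ and $\widehat b_i=M^{-1/2}b_i$, so that $\sum_ip_i\widehat b_i\widehat b_i^\top$ is the identity.

Choose $i_1,\dots,i_d$ successively. At step $c$, let $\Pi_c$ project onto the orthogonal complement of the vectors already chosen. Let $i_c$ maximize
$$
p_i\|\Pi_c\widehat b_i\|^2/\tau_{i,c}.
$$
The numerators sum to $\operatorname{tr}\Pi_c=d-c+1$. A minimum of independent exponentials is exponential with the sum of their rates. The maximum above therefore equals $(d-c+1)/E_c$, where $E_c$ is exponential of mean one conditionally on the earlier steps.

Let $S=\{i_1,\dots,i_d\}$. Gram–Schmidt orthogonalization and (2.1) give
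$$
D_S^2\prod_{c=1}^d\frac{p_{i_c}}{\tau_{i_c,c}}
=\frac{d!\,\det\Sigma}{E_1\cdots E_d}.
$$
Since $\mathbb E(E_1\cdots E_d)=1$, this is at least $\frac14\det\Sigma$ with probability at least $3/4$.

Next, put $\lambda=15d$. For each $k\ge1$, the events $\{p_i/\tau_{i,c}>\lambda/k\}$ are independent, and their probabilities sum to at most $dk/\lambda$. The probability that at least $k$ of them occur is at most
$$
\frac{(dk/\lambda)^k}{k!}\le(ed/\lambda)^k\le5^{-k}.
$$
Thus, with probability at least $3/4$, the $k$th largest of the numbers $p_i/\tau_{i,c}$ is at most $\lambda/k$ for every $k$. On this event, the denominator defining $q$ for the perturbed logits is at most $\lambda Z$. Hence $q_{i,c}\ge p_i/(\lambda\tau_{i,c})$.

Both events hold with probability at least $1/2$, and then $\widetilde\Xi(x)\ge\frac12\lambda^{-d/2}\sqrt{\det\Sigma}$. Taking expectations proves the claim. ∎

*Proof of Proposition 3.2.* Fix a tie-free $x$ with $\Xi(x)>0$, and let $S$ attain the maximum. Let $k$ be the largest rank in $S$. Let $Q$ be the set of all classes with ranks in $(k/2,k]$, so that $|Q|\ge k/2$.

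For $j\in Q$, write $b_j=\sum_{i\in S}\alpha_ib_i$. The last coordinate gives $\sum_i\alpha_i=1$. Replacing $b_i$ by $b_j$ multiplies $D_S$ by $|\alpha_i|$. Therefore $D_S\le\sum_{i\in S}D_{S-i+j}$, where a term with a repeated index is zero. Averaging over $j$ gives
$$
\Xi(x)\le\frac2k\sqrt{q_S}\sum_{j\in Q}\sum_{i\in S}D_{S-i+j}. \tag{B.1}
$$
Any $d$-element set $S'$ occurs at most $d$ times in this double sum. We now bound its coefficient in terms of $S'$ alone.

Write $\delta_l=k_lq_l\in(0,1]$, and put $\varepsilon(S')=\min_{l\in S'}\delta_l$. If $u\in S$ has rank $k$, then $\delta_j\ge\delta_u/2$ for every $j\in Q$. Consequently,
$$
\prod_{l\in S}\delta_l\le\min_{l\in S}\delta_l\le2\varepsilon(S').
$$

Let $r_1>\dots>r_d$ be the ranks in $S'$. We have $r_1\le k$. Since $S'$ has at most one element outside $S$, for $c\ge3$ the rank $r_c$ is at most the $(c-1)$th largest rank in $S$. It follows that
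$$
\prod_{l\in S}k_l\ge r_1\prod_{c=3}^dr_c.
$$
Substituting these estimates in (B.1) yields
$$
\Xi(x)\lesssim\sum_{|S'|=d}D_{S'}\,\varepsilon(S')^{1/2}\,
r_1^{-3/2}\prod_{c=3}^dr_c^{-1/2}. \tag{B.2}
$$

Let $(x,S')$ have listing $(i_1,\dots,i_d)$, shift $z$ and type $K$. Put $\zeta_c=z_c+\log(K_c/K_1)$ for $2\le c\le d$. The ratio
$$
\delta_{i_c}/\delta_{i_1}=e^{z_c}r_c/r_1
$$
is within a factor of two of $e^{\zeta_c}$. Since every $\delta_l\le1$, the number $\varepsilon(S')$ is bounded by this ratio and by its reciprocal. Thus $\varepsilon(S')\le2e^{-\|\zeta\|_\infty}$.

Now integrate (B.2), using $r_c\ge K_c$ and (2.2). The integral $\int e^{-\|\zeta\|_\infty/2}\,dz$ is finite and independent of $K$, which proves the proposition. ∎

## Appendix C. Proofs for the logit endpoint

We use two published results.

**Hard Lefschetz theorem (Stanley, 1980).** Let $\Delta$ be the boundary complex of a simplicial $(2r+1)$-polytope. Its face ring $\mathbb R[\Delta]$ is the polynomial ring on the vertices, modulo the monomials whose supports are not faces. There are linear forms $\theta_1,\dots,\theta_{2r+2}$ such that multiplication by $\theta_{2r+2}$ is a bijection from degree $r$ to degree $r+1$ of $\mathbb R[\Delta]/(\theta_1,\dots,\theta_{2r+1})$.

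**Shallow cutting lemma, dual form (Matoušek, 1992).** Let $A\subset\mathbb R^n$ have $N$ points, and let $1\le k\le N$. There are $\lesssim(N/k)^{\lfloor n/2\rfloor}$ subsets of $A$, each of size $\lesssim k$, with the following property. Every set of at most $k$ points that is strictly separated from the rest of $A$ by a hyperplane is contained in one of them.

In the second statement, each subset is dual to the hyperplanes that cross or pass below one cell of a shallow cutting. One uses both vertical orientations. General position is unnecessary, since strict separation survives a small perturbation.

*Proof of Lemma 4.1.* We first record an inequality for subcomplexes. It is a form of the Grünbaum–Kalai–Sarkaria inequality, and its derivation from the Lefschetz property is known (Kalai, 1991; Adiprasito, 2018).

Let $r\ge1$, and let $\mathcal A$ be a family of $(r+1)$-vertex faces of a simplicial $(2r+1)$-polytope. Let $\partial\mathcal A$ be the family of their $r$-element subsets. Then
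$$
|\mathcal A|\le(2r+2)\binom{2r-1}{r}\,|\partial\mathcal A|. \tag{C.1}
$$
Indeed, let $\Delta'$ be the complex generated by $\mathcal A$. Hard Lefschetz gives $\mathbb R[\Delta]_{r+1}=\sum_{j=1}^{2r+2}\theta_j\mathbb R[\Delta]_r$. This identity passes to the quotient $\mathbb R[\Delta']$, so
$$
|\mathcal A|\le\dim\mathbb R[\Delta']_{r+1}\le(2r+2)\dim\mathbb R[\Delta']_r.
$$
Every nonzero monomial of degree $r$ in $\mathbb R[\Delta']$ is supported in a member of $\partial\mathcal A$. Each member supports $\binom{2r-1}{r}$ such monomials. This proves (C.1).

Return to the $d$-polytope. For $0\le r\le\lfloor(d-1)/2\rfloor$, let $\mathcal F_r$ be the set of faces that can be listed as
$$
(v_1,\dots,v_{d-2r-1};\,u_1,\dots,u_r),\qquad v_c\in U_c,\quad u_j\in U_{d+1-2j}.
$$
Each ridge lies in two facets, so there are at most $2|\mathcal F_0|$ facets to be counted.

Let $r\ge1$. Choose one listing for every member of $\mathcal F_{r-1}$, and group the members according to $B=\{v_1,\dots,v_{d-2r-1}\}$. The link of $B$ is the boundary complex of a simplicial $(2r+1)$-polytope. The remainders
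$$
\{v_{d-2r},v_{d-2r+1},u_1,\dots,u_{r-1}\}
$$
form a family $\mathcal A_B$ of $(r+1)$-vertex faces of this link.

Both $v_{d-2r}$ and $v_{d-2r+1}$ belong to every $U_{d+1-2j}$ with $j\le r$. After any one vertex of a remainder is deleted, they can therefore fill the vacant positions in $(u_1,\dots,u_r)$. Thus $B\cup T\in\mathcal F_r$ for every $T\in\partial\mathcal A_B$. Each face has at most $2^d$ such decompositions, so (C.1) gives
$$
|\mathcal F_{r-1}|=\sum_B|\mathcal A_B|
\lesssim\sum_B|\partial\mathcal A_B|\le2^d|\mathcal F_r|.
$$
At $r=\lfloor(d-1)/2\rfloor$, a listing has exactly one entry from each $U_c$ with $c\in I$. Hence $|\mathcal F_r|\le\prod_{c\in I}|U_c|$. ∎

*Proof of Proposition 4.2.* Fix $z$ and $K$. For each class $i$ and each color $c\in\{1,\dots,d\}$, define the labelled halfspace
$$
H_{i,c}=\{(x,h)\in\mathbb R^d:h\ge\ell_i(x)-z_c\}.
$$
Select these halfspaces independently, each with probability $1/(2K_c)$.

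Consider a pair $(x,S)$ counted by $\mathcal N(z,K)$, with listing $(i_1,\dots,i_d)$. The point $(x,\ell_{i_1}(x))$ lies on the boundaries of the $d$ halfspaces $H_{i_c,c}$, whose normals are independent. It violates exactly $k_{i_c}-1<2K_c$ halfspaces of color $c$. It lies in the interior of all remaining halfspaces, because $x$ is tie-free.

Call the pair *retained* if its $d$ defining halfspaces are selected and no violated halfspace is selected. This has probability at least
$$
\prod_{c=1}^d\frac1{2K_c}\Big(1-\frac1{2K_c}\Big)^{2K_c}\ge\prod_{c=1}^d\frac1{8K_c}. \tag{C.2}
$$

Retained pairs give distinct simple vertices of the intersection of the selected halfspaces. If there is at least one, this intersection is full-dimensional. Intersect it with a large simplex containing these vertices in its interior, and perturb the inequalities slightly to obtain a simple polytope. The vertices persist with the same defining halfspaces.

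Apply Lemma 4.1 to the dual simplicial polytope, taking for $U_c$ the vertices that correspond to halfspaces of color at most $c$. The number of retained pairs is $\lesssim\prod_{c\in I}T_c$, where $T_c$ counts the selected halfspaces of color at most $c$.

The variable $T_c$ is a sum of independent Bernoulli variables with mean at most $dN/K_c$. Such a sum satisfies $\mathbb ET_c^d\le(\mathbb ET_c+d)^d$. Since $N/K_c\ge1$, Hölder's inequality gives
$$
\mathbb E\prod_{c\in I}T_c\lesssim\prod_{c\in I}\frac N{K_c}.
$$
Comparison with (C.2) proves (4.1).

Now let $n$ be odd and $\ell_i(x)=a_i^\top x$. For a counted pair, the exponents of the $k_{i_1}$ leading classes are strictly separated from the others by a hyperplane. Apply the shallow cutting lemma with $k=\min(2K_1,N)$. It gives $\lesssim(N/K_1)^{|I|-1}$ subfamilies, each of size $\lesssim K_1$, one of which contains all these leading classes.

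That subfamily has at least $K_1$ members, and the pair has the same shift and type within it. Applying (4.1) to each such subfamily gives
$$
\mathcal N(z,K)\lesssim\Big(\frac N{K_1}\Big)^{|I|-1}
\prod_{c=1}^dK_c\ \prod_{c\in I}\frac{K_1}{K_c}.
$$
Since $1\in I$, this is (4.2). ∎

## Appendix D. Proofs of the growth theorems

By Lemma 2.2, it suffices to estimate $J$. Since $\mathcal E_n^1(t)\le\mathcal E_n(t)$, the four arguments below prove Theorems 5.1 and 5.2.

*Upper bounds for arbitrary variances.* The $N=dt$ logits in Proposition 3.1 are almost surely distinct. Integrate that proposition, and apply Proposition 3.2 and (4.1) to each realization. This gives
$$
J\lesssim\sum_K\Big(\frac{K_2}{K_1}\Big)^{1/2}
\prod_{c=2}^dK_c^{1/2}\ \prod_{c\in I}\frac N{K_c}. \tag{D.1}
$$

If $n$ is odd, then $I=\{1,3,\dots,n\}$. The summand in (D.1) equals
$$
N^{d/2}K_1^{-3/2}K_2\prod_{c\in I\setminus\{1\}}\Big(\frac{K_{c+1}}{K_c}\Big)^{1/2}
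\le N^{d/2}K_1^{-1/2}.
$$
At most $(j+1)^n$ types have $K_1=2^j$. The series $\sum_j(j+1)^n2^{-j/2}$ converges, so $J\lesssim t^{(n+1)/2}$.

If $n$ is even, then $I=\{2,4,\dots,n\}$. The summand equals
$$
N^{n/2}\Big(\frac{K_2}{K_1}\Big)^{1/2}\prod_{c\in I}\Big(\frac{K_{c+1}}{K_c}\Big)^{1/2}.
$$
Fix the $K_c$ with $c\in I$. The sums over $K_1\ge K_2$ and over each $K_{c+1}\le K_c$ are bounded geometric series. The fixed coordinates have at most $(1+\log_2N)^{n/2}$ possible values. Hence $J\lesssim(t\log t)^{n/2}$. ∎

*Upper bound for unit variances and odd $n$.* Here we use the original $t$ logits. Let $\Theta=\{i:p_i(x)\ge t^{-4d}\}$. At a tie-free point, this set consists of the $k=|\Theta|\ge1$ leading classes. By (2.1),
$$
\sqrt{\det\Sigma}\le\sum_{S\not\subseteq\Theta}D_S\sqrt{p_S}
+\Big(\sum_{S\subseteq\Theta}p_SD_S^2\Big)^{1/2}. \tag{D.2}
$$

A pair $(x,S)$ with shift $z$ satisfies $p_S\le\min_{i\in S}p_i\le e^{-\|z\|_\infty}$. If $S\not\subseteq\Theta$, then also $p_S\le t^{-4d}$, so
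$$
\sqrt{p_S}\le t^{-d}e^{-\|z\|_\infty/4}.
$$
Since $\sum_K\mathcal N(z,K)\le t^d$, identity (2.2) shows that the first term of (D.2) has integral $\lesssim1$.

For the second term, fix $j\in\Theta$ and translate $a_j$ to the origin, which changes no $D_S$. Cauchy–Binet and Fischer's determinant inequality give
$$
\sum_{S\subseteq\Theta}p_SD_S^2
=\det\sum_{i\in\Theta}p_ib_ib_i^\top
\le\det\sum_{i\in\Theta}p_i(a_i-a_j)(a_i-a_j)^\top
=\sum_{\substack{T\subseteq\Theta\setminus\{j\}\\|T|=n}}p_TD_{T\cup\{j\}}^2.
$$
Take square roots term by term and average over $j\in\Theta$. Each set $S=T\cup\{j\}$ occurs $d$ times. Let its ranks be $r_1>\dots>r_d$. Since $p_i\le1/k_i$ and $1/k\le(r_1k_j)^{-1/2}$, the second term of (D.2) is at most
$$
d\sum_{S\subseteq\Theta}D_S\,r_1^{-1}\prod_{c=2}^dr_c^{-1/2}.
$$
All shifts in this sum satisfy $\|z\|_\infty\le4d\log t$. By (2.2) and (4.2), its integral is
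$$
\lesssim(\log t)^n\sum_K t^{(n-1)/2}K_2^{1/2}
\prod_{c\in I\setminus\{1\}}\Big(\frac{K_{c+1}}{K_c}\Big)^{1/2}.
$$
Each summand is at most $t^{n/2}$, and there are $\lesssim(\log t)^{n+1}$ types. ∎

For the lower bounds, we use two properties of the measure $\sqrt{\det\nabla^2\log Z}\,dx$. It is invariant under affine changes of coordinates and under multiplication of $Z$ by a positive constant. Its mass on a compact box is continuous under $C^2$ convergence of $Z$ to a positive function.

*Lower bound for arbitrary variances and odd $n$.* Use Example 5.3, and write $d=2m$. Let $S\subseteq\{1,\dots,t\}$ be a union of $m$ disjoint pairs of consecutive integers. There are $\binom{t-m}{m}$ such sets.

The polynomial $P_S(u)=\prod_{i\in S}(u-i)$ is positive at every integer outside $S$. Write
$$
P_S(u)=u^{n+1}-x_S^\top(u,u^2,\dots,u^n)+h_S.
$$
Then
$$
\ell_i(Lx_S+y)=Lh_S-LP_S(i)+a_i^\top y.
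$$
The points $x_S$ are distinct, because $S$ is the set of maximizing classes at $Lx_S$. Boxes of any fixed size around the points $Lx_S$ are therefore disjoint for large $L$. On each box,
$$
e^{-Lh_S}Z(Lx_S+y)\longrightarrow\sum_{i\in S}e^{a_i^\top y}
\qquad\text{in }C^2.
$$

For the limiting $d$-class model, $\sqrt p$ parametrizes the open positive orthant of the unit $n$-sphere. Its value of $J$ is thus $\pi^{d/2}/\Gamma(d/2)$. Let $L\to\infty$, and then let the boxes grow. Lemma 2.2 gives
$$
\mathcal E_n(t)\ge2^{-n}\binom{t-m}{m}\gtrsim t^{(n+1)/2}.
$$
∎

*Lower bounds for unit variances.* For $k\ge1$, put $Z_k(y)=k+\sum_{\nu=1}^ne^{-y_\nu}$. By (2.1),
$$
\det\nabla^2\log Z_k=\frac{k\prod_\nu e^{-y_\nu}}{Z_k^{n+1}},
\qquad\text{so}\qquad
\int_{[1,2]^n}\sqrt{\det\nabla^2\log Z_k}\,dy\gtrsim k^{-n/2}. \tag{D.3}
$$

In Example 5.5, choose $j_1,\dots,j_n\in\{1,\dots,s\}$, and set $x_\nu=-L^{-j_\nu}y_\nu$ with $y\in[1,2]^n$. These $s^n$ boxes are disjoint for $L>2$. On each of them, $Z\to Z_k$ in $C^2$ as $L\to\infty$, where $k=1+\sum_\nu(j_\nu-1)\le t$. Thus, for large $L$,
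$$
J\gtrsim s^nt^{-n/2}\gtrsim t^{n/2}.
$$

In Example 5.4, choose $1\le i_g<j_g\le s$ for each $g$, and set
$$
x_{2g-1}=-L^{-j_g}y_{2g-1},\qquad
x_{2g}=-L^{-(s+1-i_g)}y_{2g},\qquad y\in[1,2]^n.
$$
These boxes are also disjoint for $L>2$. The logit indexed by $(g,l)$ becomes
$$
-L^{l-j_g}y_{2g-1}-L^{i_g-l}y_{2g}.
$$
As $L\to\infty$, it behaves as follows.

- For $i_g<l<j_g$, it tends to $0$.
- For $l=j_g$, it tends to $-y_{2g-1}$.
- For $l=i_g$, it tends to $-y_{2g}$.
- For every other $l$, its exponential tends to zero together with all derivatives.

The terms with exponents $L^{s+1}e_\nu$ also vanish in $C^2$. Hence $Z\to Z_k$ in $C^2$, where
$$
k=1+\sum_g(r_g-1)\le\sum_gr_g,\qquad r_g=j_g-i_g.
$$

Let $R=\lfloor s/2\rfloor$. Every gap vector in $\{1,\dots,R\}^m$ occurs for at least $(s/2)^m$ boxes. At least $r^{m-1}$ of these vectors have largest coordinate $r$, and for them $k\le mr$. By (D.3), for large $L$,
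$$
J\gtrsim s^m\sum_{r=1}^R\frac{r^{m-1}}{(mr)^m}\gtrsim t^{n/2}\log t.
$$
∎
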